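\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ECS}{\mathrm{ECS}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Equivariant Count Sketch: Retaining Every Tensor\\ Contraction Takes $(k!)^{1/4+o(1)}$ Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

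\begin{document}
\maketitle

\begin{abstract}
A sketch of a tensor is most useful when later computations can be carried out on the sketch alone. We determine how small a linear sketch can be if it has to support every contraction. Each tensor of order at most $k$ is sketched once. A tensor network is chosen afterwards, and its value must be estimated within $\eps$ times the product of the Frobenius norms. Suppose the number of tensors and $1/\eps$ are polynomial in $k$. For modes of any length $n\ge4\sqrt k$, we prove that the optimal sketch size is $(k!)^{1/4}e^{\pm o(k)}$. The same formula holds for every $n$ if $k!$ is replaced by the number of permutations of $k$ letters with no decreasing subsequence longer than $n$. The upper bound uses a new sketch, the Equivariant Count Sketch (ECS), and a reduction from arbitrary networks to pairs of tensors. The lower bound already holds for two tensors. It extends from linear sketches to the memory of all streaming algorithms that accept insertions and deletions.
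\end{abstract}

\section{Introduction}

Linear sketches replace a large data set by a short random summary that can be updated and merged. The basic example is Count Sketch (CS) \citep{cs}. From two count sketches of size $O(1/\eps^2)$ one can estimate the inner product of two vectors, whatever their length. Two vectors can be contracted in only one way, so nothing about the computation needs to be known when they are sketched.

Tensors are different. Two tensors of order $k$ can be fully contracted in $k!$ ways, and in a larger network any group of modes may be attached to any neighbor. A count sketch of the flattened tensor commits to one of these choices. \citet{hcs} sought a dimensionality reduction that retains tensor operations, and proposed the Higher-order Count Sketch (HCS). It hashes each mode separately to $m$ buckets, so the modes survive as axes of an array with $m^k$ entries. Their contraction rule leaves the contracted modes uncompressed. This raises a basic question: \emph{how far can a tensor be compressed if all contractions are to remain available?}

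\textbf{Main contributions:} We answer this question for every order $k$ and every mode length $n$, up to factors subexponential in $k$ and polynomial in $p/\eps$. Here $p$ is the number of tensors in the network. Let $c^*$ be the least size of a linear sketch from which every such network can be estimated within $\eps$ times the product of the Frobenius norms. For $n\ge4\sqrt k$, $p\ge2$ and $\eps\le1/10$, we prove
\begin{equation}\label{eq:intro}
(k!)^{1/4}\,e^{-O(\sqrt k)}\;\le\;c^*\;\le\;(k!)^{1/4}\,e^{O(k^{3/4})}\,(p/\eps)^{O(1)} .
\end{equation}
For general $n$ the answer is $\nu^{k/2}$, where the \emph{effective mode length} $\nu$ is an explicit quantity of order $\min(n,\sqrt k)$ (Theorem~\ref{thm:main}). Thus the cost stops growing with $n$ once $n$ is a constant multiple of $\sqrt k$. Also, supporting all networks, including cyclic ones, costs little more than supporting two tensors.

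The proof has three parts. First, we introduce the Equivariant Count Sketch (ECS), which estimates the inner product of two tensors under any permutation of the modes. Second, we reduce an arbitrary network to such inner products, without knowing how the modes will be grouped. Third, we prove a matching lower bound, which also holds in bits for nonlinear streaming algorithms. Table~\ref{tab} compares the sizes. These are asymptotic results: the polynomial in \eqref{eq:intro} has a large degree, and we have not tried to reduce it.

\begin{table}[ht]
\centering
\caption{Sketch size for the full contraction of two order-$k$ tensors ($\eps=1/10$, $n$ large).}
\label{tab}
\begin{tabular}{|l c c|}
\hline
Method & Pairing of modes chosen & Size\\
\hline
CS of the flattened tensor & before sketching & $O(1)$\\
One CS per permutation & after sketching & $O(k!)$\\
HCS, one hash for all modes & after sketching & $m^k$, with $m=\Omega(k^2)$\\
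ECS & after sketching & $(k!)^{1/4}e^{O(\sqrt k)}$\\
\hline
Lower bound & after sketching & $(k!)^{1/4}e^{-O(\sqrt k)}$\\
\hline
\end{tabular}
\end{table}

\textbf{Related work:} \citet{pagh} computes the count sketch of an outer product by convolution, and \citet{ahle} sketch tensor products with size polynomial in the order. \citet{dobra} estimate multi-way joins from one sketch per table. The closest recent work is that of \citet{heddes}, who use the same error measure as we do. For a network with $w$ contractions they obtain size $O(w/\eps^2)$ in the acyclic case and $O(3^w/\eps^2)$ in general. These join and network sketches assign a hash function to each contraction, so the network is needed before the data is read. \citet{cdw} prove exponential lower bounds for frequency statistics of columns that are selected after the data is seen. We know of no earlier tight bound for contractions selected afterwards.

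Several of our tools have precedents. Independent random measurements give a square-root saving in distributed quantum inner product estimation \citep{all}, and the second stage of ECS uses the same effect. Our decoder assembles tensor trains from two-sided sketches, as in \citet{stta}. It measures their error against rank-one tensors, as in \citet{dkkv}, and samples from them as in \citet{fv}. Comparing Gaussian distributions is a standard route to sketching lower bounds \citep{lnw1}. General reductions from streaming algorithms to linear sketches are given by \citet{lnw2}, \citet{hly} and \citet{jly}. We prove the reduction we need directly, by adapting the Fourier argument of \citet{hly} to Gaussian updates.

\textbf{Important tensor applications:} A table with $k$ columns is an order-$k$ tensor of counts, and the size of a join is a contraction. A database keeps its statistics before the queries arrive, and the need for separate sketches for different joins is a known obstacle \citep{izenov}. The same situation occurs whenever a stored moment tensor or weight tensor is reused in contractions that were not planned.

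\section{Preliminaries}

Tensors are written in calligraphic letters. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\op$ for the operator norm, and $\HH_b=(\R^n)^{\otimes b}$. Throughout, $k\ge2$ and $0<\eps\le1$.

\textbf{Count Sketch}
\begin{definition}[Count Sketch]
Let $h:[N]\to[r]$ be 2-wise independent and let $s:[N]\to\{\pm1\}$ be 4-wise independent and independent of $h$. The count sketch of width $r$ is the map $\Phi:\R^N\to\R^r$ with $(\Phi x)_j=\sum_{h(i)=j}s(i)x_i$.
\end{definition}
It is standard that $\ip{\Phi x}{\Phi y}$ has mean $\ip xy$ and variance at most $2\|x\|^2\|y\|^2/r$ \citep[see][Lemma 2]{heddes}. We use three consequences, for matrices $A,B$ with $N$ rows.
\begin{enumerate}
\item[(C1)] $\E\|A^T\Phi^T\Phi B-A^TB\|^2\le2\|A\|^2\|B\|^2/r$.
\item[(C2)] $\ip{\Phi A}{\Phi B}$ has mean $\ip AB$ and variance at most $2\|A\|^2\|B\|^2/r$. Hence $\E\|\Phi A\|^4\le3\|A\|^4$.
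\item[(C3)] The error $e=\Phi^T\Phi x-x$ has mean zero, and $\E ee^T\preceq(2\|x\|^2/r)I$.
\end{enumerate}
For (C1), sum over the entries. For (C2), add the standard deviations over the columns and apply Cauchy--Schwarz. Statement (C3) is the variance bound read as a quadratic form in $y$.

\textbf{Tensor networks} A \emph{network} consists of operands $\T_1,\dots,\T_p$, each of order between $1$ and $k$, and a perfect matching of their modes. Matched modes must belong to different operands. The same tensor may be used as several operands. The \emph{value} $\val(\T_1,\dots,\T_p)$ is obtained by giving each matched pair an index in $[n]$ and summing the product of the operands over all indices. Contracting two tensors along any set of modes gives a tensor whose norm is at most the product of their norms. So $|\val|\le\prod_v\|\T_v\|$, and the same bound holds for the norm of a partial contraction. Traces within one operand are excluded because they violate this bound.

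\begin{definition}[Universal sketch]
A universal sketch of size $c$ consists of random linear maps $\HH_j\to\R^c$, $j\le k$, and a decoder. The decoder receives the maps, a network with at most $p$ operands, and the sketches of the operands. For each network and each choice of tensors, it must return $\val\pm\eps\prod_v\|\T_v\|$ with probability at least $2/3$. The least possible size is $c^*=c^*(n,k,p,\eps)$.
\end{definition}

\textbf{Effective mode length} The symmetric group $\Sym_b$ acts on $\HH_b$ by permuting the modes. By Schur--Weyl duality \citep{fh}, there is an orthogonal decomposition
\begin{equation}\label{eq:sw}
\HH_b\cong\bigoplus_\lambda V_\lambda\otimes\R^{m_\lambda}.
\end{equation}
Here $\lambda$ runs over the partitions of $b$ with at most $n$ parts, and $m_\lambda\ge1$. The group acts only on the spaces $V_\lambda$, which are distinct absolutely irreducible real representations. Let $d_\lambda=\dim V_\lambda$, $J_b=\sum_\lambda d_\lambda$ and $u_b=\sum_\lambda d_\lambda^2$. The number $u_b$ counts the permutations of $[b]$ with no decreasing subsequence longer than $n$ \citep{schensted}. It also equals $\E|\mathrm{tr}\,U|^{2b}$ for a Haar random $n\times n$ unitary matrix $U$ \citep{rains}. We define
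\[
\nu=u_k^{1/(2k)},\qquad D=\text{the largest $d_\lambda$ occurring in $\HH_k$}.
\]

\begin{lemma}\label{lem:nu}
(a) $J_b\le e^{2\sqrt k}\nu^b$ for $b\le k$, and $D\ge e^{-2\sqrt k}\nu^k$.
(b) $\nu=\Theta(\min(n,\sqrt k))$. If $n\ge4\sqrt k$, then $k!/2\le\nu^{2k}\le k!$.
(c) $n^k\le(k+1)^{n^2/2}\nu^k$.
\end{lemma}
Proofs not given in the main text are in Appendix~\ref{app:proofs}.

\section{Equivariant count sketch on pairs of tensors}

We begin with the contractions $\ip{\X}{\pi\Y}$, where $\X,\Y\in\HH_b$ and $\pi\in\Sym_b$ is revealed after sketching. By \eqref{eq:sw}, a tensor $\X$ is a list of matrices $X_\lambda\in\R^{d_\lambda\times m_\lambda}$. A permutation multiplies each of them on the left by an orthogonal matrix. Hashing on the right therefore commutes with every permutation.

\textbf{Equivariant count sketch (ECS)} Given an integer $t\ge1$, take count sketches $H_\lambda:\R^{m_\lambda}\to\R^t$ and set $\Psi\X=(X_\lambda H_\lambda^T)_\lambda\in\R^{tJ_b}$. Then $\Psi\pi=U_\pi\Psi$ for a known orthogonal matrix $U_\pi$. Take two further count sketches $\Theta_1,\Theta_2$ on $\R^{tJ_b}$, of width $t\lceil\sqrt{J_b}\rceil$. All these sketches are independent. Define
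\[
\ECS(\X)=(\Theta_1\Psi\X,\ \Theta_2\Psi\X).
\]
The estimate of $\ip{\X}{\pi\Y}$ is
\begin{equation}\label{eq:ecs}
\ip{\Theta_1^T\Theta_1\Psi\X}{\,U_\pi\Theta_2^T\Theta_2\Psi\Y}.
\end{equation}

\begin{theorem}[\textbf{ECS recovery analysis}]\label{thm:ecs}
For all $\X,\Y\in\HH_b$ and $\pi\in\Sym_b$, the estimate \eqref{eq:ecs} is unbiased and has variance at most $26\|\X\|^2\|\Y\|^2/t$. For $b\le k$, the sketch has size $O(t\,e^{\sqrt k}\nu^{b/2})$.
\end{theorem}

\textbf{Remarks} The fourth root arises as two square roots. For large $n$, the first stage reaches dimension about $\sum_\lambda d_\lambda\approx\sqrt{b!}$ and keeps the group action exact. The second stage gives up the action. Its two hash functions are independent, so it treats all orthogonal matrices $U_\pi$ alike, and it saves another square root.

In Young's orthogonal form, an adjacent transposition has at most two nonzero entries per row. So \eqref{eq:ecs} takes $tJ_b\,b^{O(1)}$ arithmetic operations and hash evaluations.

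\textbf{Baseline HCS operation} HCS also commutes with permutations if all modes share one count sketch $\Phi$ of width $m$. It then estimates $\|x^{\otimes k}\|^2$ by $\|\Phi x\|^{2k}$. For a long flat unit vector, $\|\Phi x\|^2$ fluctuates on the scale $m^{-1/2}$, so this estimate needs $m=\Omega(k^2)$. In comparison, ECS pays about $k^{1/4}$ per mode.

\section{Equivariant count sketch on tensor networks}

\subsection{Tensor contraction}

A network divides the modes of an operand into \emph{bundles}, one for each neighboring operand. There can be $k^{(1-o(1))k}$ such divisions, too many to sketch separately. We show that the $3^k$ divisions into three parts suffice.

Take independent count sketches $\Phi_L:(\R^n)^{\otimes L}\to\R^r$ for the nonempty sets $L\subseteq[k]$, and let $\Phi_\emptyset=1$. For every ordered partition $(L,B,R)$ of the modes of $\T$, with empty parts allowed, form
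\begin{equation}\label{eq:z}
\Z_{L,B,R}=(\Phi_L\otimes I_B\otimes\Phi_R)\T .
\end{equation}
Fixing the two hashed indices gives at most $r^2$ \emph{slices}, each in $\HH_{|B|}$. If $B$ is empty we store them exactly. Otherwise we store the ECS of each slice. We use one ECS map for each order, independent of the maps $\Phi_L$. The resulting sketch is linear in $\T$.

\begin{theorem}[\textbf{ECS recovery analysis for networks}]\label{thm:net}
With $r,t=(kp/\eps)^{O(1)}$, this is a universal sketch of size
\[
e^{\sqrt k}\,(\sqrt\nu+2)^k\,(kp/\eps)^{O(1)}.
\]
The decoder uses $e^{2\sqrt k}\nu^k(kp/\eps)^{O(1)}$ real-arithmetic operations and hash evaluations.
\end{theorem}

No sketch of this size can recover a general operand in Frobenius norm when $n$ is large. The next lemma shows that a weaker approximation is enough. For an operand with $d$ bundles, let $\|\T\|_\inj$ be the maximum of $\ip{\T}{x_1\otimes\dots\otimes x_d}$ over unit vectors $x_j$, one for each bundle.

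\begin{lemma}\label{lem:inj}
For every operand $v$ of a network, $|\val(\T_1,\dots,\T_p)|\le\|\T_v\|_\inj\prod_{u\ne v}\|\T_u\|$. This holds for arbitrary dimensions of the bundle spaces.
\end{lemma}

In this norm, every operand is close to a tensor train of small rank with one core per bundle. The cores are linear combinations of the slices of \eqref{eq:z}. The decoder cannot recover the slices, but the value of the network of trains depends on them only through their inner products. ECS supplies these. The full procedure is in Appendix~\ref{app:alg}.

\textbf{Remarks} A computation built from tensor products, permutations of modes and contractions between tensors is a network with free modes. To read an entry of its output, attach standard basis tensors to the free modes. This at most doubles $p$ and leaves the error bound unchanged. Also, $p$ given operands can be connected in at most $(kp)^{kp}$ ways. The median over $O(kp\log(kp))$ independent sketches is therefore correct for all of them at once, with high probability.

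\subsection{Tensors with short modes}

For bounded $n$, the gap between $(\sqrt\nu+2)^k$ and $\nu^{k/2}$ is exponential. A simpler sketch closes it. We claim no bound on its decoding time.

\begin{lemma}\label{lem:short}
A list of $p$ independent count sketches of width $\lceil12p\,n^{k/2}/\eps^2\rceil$ is a universal sketch.
\end{lemma}

\subsection{Einstein summation and joins}

In a general Einstein summation, or a join query, an index may occur in any number of operands. We only require that no operand repeats an index. Let $\T_v'$ be $\T_v$ summed over the indices that occur in no other operand.

\begin{corollary}\label{cor:join}
One linear sketch of size $2^{O(k)}\nu^{k/2}(p/\eps)^{O(1)}$ suffices to estimate any such sum with $p$ operands, chosen after sketching, within $\eps\prod_v\|\T'_v\|$ with probability at least $2/3$.
\end{corollary}

\section{Lower bounds and the optimal size}

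Both lower bounds concern a single task: estimate $\ip{\X}{\pi\Y}$ within $\|\X\|\|\Y\|/10$ with probability $2/3$, where $\X,\Y\in\HH_k$ and $\pi\in\Sym_k$ is revealed last.

\begin{theorem}[\textbf{Linear sketches}]\label{thm:lin}
Every linear sketch for this task has size $\Omega(\sqrt D)$. This holds even if the measurements may involve $\X$ and $\Y$ jointly.
\end{theorem}

In a \emph{turnstile stream}, the tensors start at zero and each update adds a positive or negative integer to one entry. The algorithm reads the stream once. It may be nonlinear, and its random bits are free.

\begin{theorem}[\textbf{Streaming algorithms}]\label{thm:stream}
There is an absolute constant $C$ with the following property. Every algorithm that solves this task on turnstile streams with at most $n^{Ck}$ updates, each of magnitude at most $n^{Ck}$, uses $\Omega(\sqrt D)$ bits.
\end{theorem}

We can now state the main result.

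\begin{theorem}[\textbf{Optimal size of a universal sketch}]\label{thm:main}
For all $n\ge1$, $k,p\ge2$ and $\eps\le1/10$,
\[
\Omega\big(e^{-\sqrt k}\big)\,\nu^{k/2}\;\le\;c^*(n,k,p,\eps)\;\le\;e^{O(k^{4/5}\log k)}\,(p/\eps)^{O(1)}\,\nu^{k/2},
\]
with absolute constants. If $n\ge4\sqrt k$, the sharper bounds \eqref{eq:intro} hold.
\end{theorem}
\begin{proof}
The lower bound follows from Theorem~\ref{thm:lin} and Lemma~\ref{lem:nu}(a). For $n\le k^{2/5}$, the upper bound follows from Lemmas~\ref{lem:short} and~\ref{lem:nu}(c). For larger $n$, use Theorem~\ref{thm:net} and $(\sqrt\nu+2)^k\le\nu^{k/2}e^{2k/\sqrt\nu}$. By Lemma~\ref{lem:nu}(b), $k/\sqrt\nu=O(k^{4/5})$. If $n\ge4\sqrt k$, the same lemma gives $k/\sqrt\nu=O(k^{3/4})$ and $\nu^{k/2}=\Theta((k!)^{1/4})$.
\end{proof}

\section{Conclusion and future work}

Retaining all contractions of a tensor costs, up to lower-order factors, the square root of the largest dimension of an irreducible representation of its mode permutations. For long modes this is $(k!)^{1/4+o(1)}$. Three questions remain. The first is the exact dependence on $p$ and $\eps$. The second is whether the subexponential gap in Theorem~\ref{thm:main} can be made polynomial. The third concerns nonlinear summaries computed with access to the whole tensor, to which our lower bounds do not apply.

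\appendix

\section{The contraction algorithm}\label{app:alg}

The parameters are
\[
\gamma=\frac{\eps}{16p},\quad \tau=\frac{\gamma^2}{2k^2},\quad \alpha=\frac{\gamma\tau}{4k},\quad
r=\Big\lceil\frac{240kp}{\alpha^2}\Big\rceil,\quad \beta=\frac{\alpha^2}{2r^2},\quad \eta=\frac{\beta}{10kp},\quad t=\Big\lceil\frac{26}{\eta^2}\Big\rceil .
\]
Consider an operand with bundles $B_1,\dots,B_d$, in any order. Put $L_j=B_1\cup\dots\cup B_j$, and let $R_j$ be the set of its remaining modes. Let $r_0=r_d=1$, and $r_j=r$ for $0<j<d$. Write
\[
Z_j=\Z_{L_{j-1},B_j,R_j}\quad(1\le j\le d),\qquad M_j=\Z_{L_j,\emptyset,R_j}\in\R^{r\times r}\quad(1\le j<d).
\]
We view $Z_j$ as a map from $\R^{r_j}$ to $\R^{r_{j-1}}\otimes\HH_{|B_j|}$. The decoder knows each $M_j$, and the ECS of each slice of each $Z_j$. An \emph{edge} is a pair of neighboring operands.

\begin{enumerate}
\item \textbf{Normalize.} Divide the sketch of $\T_v$ by $a_v=(1+\alpha)\|\Phi_{L_d}\T_v\|$. If some $a_v=0$, return $0$.
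\item \textbf{Estimate inner products.} On each edge, the network pairs two bundles through a permutation $\pi$. Let $(z_i)$ list the slices of the corresponding $Z_j$ at one end, followed by the images under $\pi$ of the slices at the other end. Estimate their Gram matrix $\Gamma$ by a symmetric matrix $\hat\Gamma$, using \eqref{eq:ecs}. For two slices from the same end, use the identity permutation.
\item \textbf{Replace the slices.} Compute vectors $\hat z_i\in\R^{2r^2}$ with Gram matrix $\hat\Gamma+\beta I$. Return $0$ if this matrix is not positive semidefinite. Substituting these vectors for the slices turns $Z_j$ into $\hat Z_j$.
\item \textbf{Build tensor trains.} Let $W_j=(M_j^TM_j+\tau I)^{-1/2}$ for $0<j<d$, and $M_0=W_0=W_d=1$. Replace the operand by the train
\[
\hat\T=(\hat C_1\otimes I)(\hat C_2\otimes I)\cdots\hat C_d,\qquad \hat C_j=(W_{j-1}M_{j-1}^T\otimes I)\hat Z_jW_j .
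\]
\item \textbf{Contract.} Average $\lceil320/\eps^2\rceil$ independent samples from Lemma~\ref{lem:sample} for the network of trains. Return the average times $\prod_va_v$.
\end{enumerate}

\section{Proofs of the theorems and lemmas}\label{app:proofs}

\subsection{Analysis of the effective mode length}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:nu}}]
The number $u_b^{1/(2b)}$ is the $L^{2b}$ norm of $\mathrm{tr}\,U$, so it is nondecreasing in $b$. Hence $u_b\le\nu^{2b}$ for $b\le k$. The number of partitions of $b$ is at most $e^{\pi\sqrt{2b/3}}\le e^{4\sqrt k}$. Thus $J_b^2\le e^{4\sqrt k}u_b$ and $u_k\le e^{4\sqrt k}D^2$, which gives (a).

For (b), the bounds $|\mathrm{tr}\,U|\le n$ and $1\le u_k\le k!$ give $1\le\nu\le\min(n,\sqrt k)$. Suppose $b\le n^2/16$ and put $l=n+1$. A random permutation of $[b]$ has a decreasing subsequence of length $l$ with probability at most $\binom bl/l!\le(e^2b/l^2)^l<1/2$. Hence $u_b\ge b!/2\ge(b/e)^b$. For $n\ge4\sqrt k$ we may take $b=k$. For any $n\ge4$, taking $b=\min(k,\lfloor n^2/16\rfloor)$ gives $\nu\ge\sqrt{b/e}$. For $n<4$, the bound $\nu\ge1$ suffices.

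For (c), $\sum_\lambda m_\lambda^2$ is the dimension of the space of operators on $\HH_k$ that commute with $\Sym_k$. This is the number of orbits of $\Sym_k$ on $([n]\times[n])^k$, which is at most $(k+1)^{n^2}$. Apply Cauchy--Schwarz to $n^k=\sum_\lambda d_\lambda m_\lambda$.
\end{proof}

\subsection{Analysis of ECS approximation error}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ecs}}]
Assume $\|\X\|=\|\Y\|=1$, and put $x=\Psi\X$, $y=\Psi\Y$. Apply (C2) to each block, add the standard deviations, and use Cauchy--Schwarz. This shows that $\ip{x}{U_\pi y}=\ip{\Psi\X}{\Psi\pi\Y}$ has mean $\ip\X{\pi\Y}$ and variance at most $2/t$. In the same way, $\E\|x\|^4$ and $\E\|y\|^4$ are at most $3$, so $\E\|x\|^2\|y\|^2\le3$.

Condition on $\Psi$ and let $c=t\lceil\sqrt{J_b}\rceil$. The estimate is $\ip{x+e_1}{U_\pi(y+e_2)}$, where $e_1,e_2$ are the independent errors from (C3). The terms $\ip{e_1}{U_\pi y}$, $\ip x{U_\pi e_2}$ and $\ip{e_1}{U_\pi e_2}$ have mean zero and are uncorrelated. Taking the trace in (C3) gives $\E\|e_2\|^2\le2tJ_b\|y\|^2/c$. So the conditional variance is at most
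\[
\Big(\frac2c+\frac2c+\frac{4tJ_b}{c^2}\Big)\|x\|^2\|y\|^2\le\frac8t\|x\|^2\|y\|^2 .
\]
The total variance is at most $2/t+24/t$. The size bound follows from Lemma~\ref{lem:nu}(a).
\end{proof}

\subsection{Two facts about networks}

Here we treat each bundle as one mode, so each edge carries one index.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:inj}}]
Fix the indices $x$ on all edges not incident to $v$. Each neighbor $u$ of $v$ becomes a vector $\T_u(x,\cdot)$, and every other operand $u\ne v$ becomes a scalar. Hence
\[
|\val|\le\|\T_v\|_\inj\sum_x\prod_{u\ne v}\|\T_u(x,\cdot)\| .
\]
The sum is the value of a network whose operands are $x\mapsto\|\T_u(x,\cdot)\|$, some of which may be scalars. These operands have norms $\|\T_u\|$, so the sum is at most $\prod_{u\ne v}\|\T_u\|$.
\end{proof}

\begin{lemma}\label{lem:sample}
If the operands are given as tensor trains, one can sample in polynomial time a variable $F$ with $\E F=\val$ and $\E F^2\le\prod_v\|\T_v\|^2$.
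\end{lemma}
\begin{proof}
Direct each edge from its lower-numbered operand to the higher-numbered one. Let $x_v^-$ and $x_v^+$ be the incoming and outgoing indices at $v$, and let $w_v(x_v^-)=\sum_{x_v^+}\T_v(x_v^-,x_v^+)^2$. For $v=1,\dots,p$, draw $x_v^+$ with probability $\T_v(x_v^-,x_v^+)^2/w_v(x_v^-)$. Set $F=\prod_vw_v(x_v^-)/\T_v(x_v^-,x_v^+)$, or $F=0$ if some $w_v$ vanishes on the way. Then $\E F=\val$. Each edge enters exactly one operand, so
\[
\E F^2\le\sum_x\prod_vw_v(x_v^-)=\prod_v\|\T_v\|^2 .
\]
The indices can be drawn one at a time. This requires sums of squared entries of a train with some indices fixed. Each such sum is a product of transfer matrices, whose size is the square of the rank of the train.
\end{proof}

\subsection{Analysis of network approximation error}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:net}}]
By Theorem~\ref{thm:ecs}, the size is at most
\[
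O(r^2t\,e^{\sqrt k})\sum_{b=0}^k\binom kb2^{k-b}\nu^{b/2}=O(r^2t\,e^{\sqrt k})(\sqrt\nu+2)^k .
\]
The decoder evaluates \eqref{eq:ecs} $O(kpr^4)$ times, and its other steps are polynomial in $kp/\eps$. With Lemma~\ref{lem:nu}(a), this gives the running time. If an operand is zero, the output is exact. Otherwise, by homogeneity, we may assume that all operands have norm $1$.

\emph{Step 1: the good event.} For an operand $\T$, let $A_j$ be its flattening with row modes $L_j$ and column modes $R_j$. Put $Y_j=A_j\Phi_{R_j}^T$ for $1\le j\le d$, and $Y_0=1$. Then $Y_d=\T$, $M_j=\Phi_{L_j}Y_j$ and $Z_j=(\Phi_{L_{j-1}}\otimes I)Y_j$. Consider the errors
\begin{gather*}
\|\Phi_{L_d}\T\|^2-\|\T\|^2,\qquad Y_jY_j^T-A_jA_j^T,\qquad M_j^TM_j-Y_j^TY_j\qquad(0<j<d),\\
\Delta_j=(M_{j-1}^T\otimes I)Z_j-(Y_{j-1}^T\otimes I)Y_j\qquad(1\le j\le d).
\end{gather*}
Each has expected squared norm at most $6/r$. For the first two this is (C1). For the third, condition on $\Phi_{R_j}$ and use (C1), and then $\E\|Y_j\|^4\le3$. For the last, $\Delta_1=0$. If $j>1$, the maps $\Phi_{L_{j-1}},\Phi_{R_{j-1}},\Phi_{R_j}$ are independent. Reshape $Y_j$ to have row modes $L_{j-1}$, and use (C1) and $\E\|Y_{j-1}\|^2\|Y_j\|^2=1$. There are at most $4kp$ errors in the network. By Markov's inequality, all have norm at most $\alpha$ with probability at least $9/10$.

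On an edge, Theorem~\ref{thm:ecs} gives $\E\|\hat\Gamma-\Gamma\|\le\eta\,\E\sum_i\|z_i\|^2=2\eta$. There are at most $kp/2$ edges. So $\|\hat\Gamma-\Gamma\|\le\beta$ on all of them with probability at least $9/10$. We have used no independence between different operands or edges.

Assume both events. Then $1\le a_v\le(1+\alpha)^{3/2}$. From now on all objects refer to the normalized operands, which satisfy $1-2\alpha\le\|\T_v\|\le1$. Normalization only shrinks the entries of the errors above, so the bounds $\alpha$ and $\beta$ remain valid.

\emph{Step 2: an exact tensor train.} Let $Q_j=Y_jW_j$ and $P_j=Q_jQ_j^T$. For $0<j<d$, since $\alpha\le\tau$,
\[
Y_j^TY_j\preceq M_j^TM_j+\tau I\preceq Y_j^TY_j+2\tau I .
\]
The first inequality gives $\|Q_j\|_\op\le1$. The second gives $P_j\succeq Y_j(Y_j^TY_j+2\tau I)^{-1}Y_j^T$. Therefore
\[
0\preceq I-P_j\preceq2\tau(Y_jY_j^T+2\tau I)^{-1}.
\]
Also $(I-P_j)^2\preceq I-P_j$ and $A_jA_j^T\preceq Y_jY_j^T+2\tau I$. It follows that
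\begin{equation}\label{eq:cut}
\|(I-P_j)A_j\|_\op^2\le2\tau\,\|A_j^T(Y_jY_j^T+2\tau I)^{-1}A_j\|_\op\le2\tau .
\end{equation}
Define $C_j=(Q_{j-1}^T\otimes I)Q_j$. Since $Q_0=1$ and $Q_d=\T$, every $C_j$ has operator norm at most $1$. Let $P_j$ act on the modes $L_j$. Multiplying out the cores gives
\[
\T^\circ:=(C_1\otimes I)(C_2\otimes I)\cdots C_d=P_1P_2\cdots P_{d-1}\T ,
\qquad
\T-\T^\circ=\sum_{j=1}^{d-1}P_1\cdots P_{j-1}(I-P_j)\T .
\]
In the $j$th term, $P_1,\dots,P_{j-1}$ have norm at most $1$ and act within $L_j$. By \eqref{eq:cut}, the flattening of this term across $(L_j,R_j)$ has operator norm at most $\sqrt{2\tau}$. A product of unit bundle vectors has rank one across this cut. Hence
\begin{equation}\label{eq:inj}
\|\T-\T^\circ\|_\inj\le k\sqrt{2\tau}=\gamma,\qquad\|\T^\circ\|\le1 .
\end{equation}

\emph{Step 3: the computed train.} On each edge, identify the two bundle spaces through $\pi$. The matrix $K=\hat\Gamma+\beta I-\Gamma$ satisfies $0\preceq K\preceq2\beta I$. Append the $i$th column of $K^{1/2}$ to $z_i$. The extended vectors have Gram matrix $\hat\Gamma+\beta I$, so an isometry of their span maps them to the vectors $\hat z_i$. Applying one isometry at both ends of an edge changes neither the value nor the norms of the operands. For the analysis, we may therefore take $\hat z_i$ to be the extended vectors, and pad $\T$, $\T^\circ$, $Z_j$ and $C_j$ with zeros. Then $\|\hat Z_j-Z_j\|^2\le2\beta r^2=\alpha^2$.

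We have
\[
\hat C_j-C_j=(W_{j-1}\otimes I)\Delta_jW_j+(W_{j-1}M_{j-1}^T\otimes I)(\hat Z_j-Z_j)W_j .
\]
Here $\|W_j\|_\op\le\tau^{-1/2}$ and $\|W_{j-1}M_{j-1}^T\|_\op\le1$. So $\|\hat C_j-C_j\|_\op\le2\alpha/\tau=\gamma/(2k)$. Expanding the product of the cores gives $\|\hat\T-\T^\circ\|\le(1+\gamma/(2k))^k-1\le\gamma$. With \eqref{eq:inj},
\[
\|\hat\T-\T\|_\inj\le2\gamma,\qquad\|\hat\T\|\le1+\gamma .
\]

\emph{Step 4: the value.} Replace the operands one at a time. By multilinearity and Lemma~\ref{lem:inj},
\[
|\val(\hat\T_1,\dots,\hat\T_p)-\val(\T_1,\dots,\T_p)|\le2\gamma p(1+\gamma)^p\le\eps/4 .
\]
Each sample from Lemma~\ref{lem:sample} has second moment at most $(1+\gamma)^{2p}\le2$. By Chebyshev's inequality, the average is within $\eps/4$ of its mean with probability at least $9/10$. Finally, $\prod_v\|\T_v\|\ge1-2p\alpha\ge1/2$. So the total error is at most $\eps\prod_v\|\T_v\|$ with probability at least $7/10$. Multiplying by $\prod_va_v$ undoes the normalization.
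\end{proof}

\subsection{Short modes and Einstein summation}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:short}}]
Let $\Phi_1,\dots,\Phi_p$ be the sketches and $c$ their width. Tensors of lower order are padded with zeros to length $n^k$. Assume the operands have norm $1$. The decoder returns the value of the network with operands $\Phi_v^T\Phi_v\T_v=\T_v+e_v$.

By multilinearity, the error is $\sum_{\emptyset\ne S\subseteq[p]}\ip{\bigotimes_{v\in S}e_v}{\mathcal K_S}$. Here $\mathcal K_S$ is the partial contraction of the operands outside $S$, tensored with one $n\times n$ identity matrix for each matched pair of modes inside $S$. There are at most $k|S|/2$ such pairs, so $\|\mathcal K_S\|^2\le n^{k|S|/2}$. The $e_v$ are independent and centered, so different terms are uncorrelated. By (C3), the mean squared error is at most
\[
\sum_{S\ne\emptyset}(2n^{k/2}/c)^{|S|}\le e^{\eps^2/6}-1\le\eps^2/3 .
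\]
Chebyshev's inequality completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:join}}]
We use the virtual copies of \citet{heddes}. To \emph{double} a mode, replace $\T(\dots,i,\dots)$ by the tensor with two indices $i,i'$ that equals it when $i=i'$ and is zero otherwise. This preserves the norm. If several operands share an index, arrange them in a path, double that mode in the interior operands, and contract along the path. After private indices are summed, the expression is a network of order at most $2k$, times some scalars. The two copies of a mode go to different neighbors, so no bundle contains both.

For each way of declaring the modes of $\T$ summed, kept or doubled, sketch the resulting tensor as in Theorem~\ref{thm:net}, with $2k$ in place of $k$ in the parameters. Store scalars exactly. Omit the partitions in which $B$ contains both copies of a mode, as the decoder never uses them. Then $|B|\le k$. In the sum of $\nu^{|B|/2}$ over all remaining choices, each mode contributes the factor $1+(\sqrt\nu+2)+(4\sqrt\nu+4)$. The size is therefore at most $e^{\sqrt k}(5\sqrt\nu+7)^k(kp/\eps)^{O(1)}$, and $\nu\ge1$.
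\end{proof}

\subsection{Lower bound for linear sketches}

Both lower bounds are trivial for bounded $D$, so we let $o(1)$ refer to $D\to\infty$. Let $V\subseteq\HH_k$ be an irreducible subspace of dimension $D$. Let $g,g'$ be independent standard Gaussian vectors in $V$, and let $\pi$ be an independent uniform permutation. Define two laws of $(\pi,z)$, where $z=(\X,\Y)\in V\oplus V$:
\[
\mu_0:\ z=(g,g'),\qquad\qquad\mu_1:\ z=\Big(g,\ \pi^{-1}\big(\tfrac12g+\tfrac{\sqrt3}2g'\big)\Big).
\]
Under $\mu_i$, with probability $1-o(1)$, both squared norms are $(1+o(1))D$ and $\ip\X{\pi\Y}=(i/2+o(1))D$. Accept when the estimate exceeds $D/4$. For a correct algorithm, the acceptance probabilities under $\mu_1$ and $\mu_0$ differ by at least $1/3-o(1)$. We call this difference the \emph{advantage}. The same holds if each tensor is first perturbed by at most $1$ in norm.

\begin{lemma}\label{lem:tv}
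Let $E\subseteq V\oplus V$ be a fixed subspace of dimension $m$, with orthogonal projection $P_E$. The laws of $(\pi,P_Ez)$ under $\mu_0$ and $\mu_1$ are within total variation distance $m/\sqrt D$.
\end{lemma}
\begin{proof}
We have $E\subseteq E_1\oplus E_2$ for subspaces $E_1,E_2\subseteq V$ of dimension at most $m$. Let the rows of $A$ and $B$ be orthonormal bases of $E_1$ and $E_2$. It suffices to compare the laws of $(\pi,A\X,B\Y)$. Given $\pi$, the vector $(A\X,B\Y)$ is a centered Gaussian. Its covariance is $I$ under $\mu_0$, and $\left(\begin{smallmatrix}I&M\\M^T&I\end{smallmatrix}\right)$ under $\mu_1$, where $M=\frac12A\pi B^T$. Since $\|M\|_\op\le1/2$, the relative entropy of the second law with respect to the first is
\[
-\tfrac12\ln\det(I-MM^T)\le\tfrac23\|M\|^2 .
\]
Schur orthogonality gives $\E_\pi\ip a{\pi b}^2=1/D$ for unit vectors $a,b\in V$. So $\E_\pi\|M\|^2\le m^2/(4D)$. Apply Pinsker's inequality and Jensen's inequality.
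\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lin}}]
Fix the randomness of the sketch so that the advantage remains at least $1/3-o(1)$. On $V\oplus V$, a list of $m$ linear measurements is a function of $P_Ez$ for a subspace $E$ of dimension at most $m$. Lemma~\ref{lem:tv} gives $m\ge(1/3-o(1))\sqrt D$.
\end{proof}

\subsection{Lower bound for streaming algorithms}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:stream}}]
Identify $V\oplus V$ with $\R^N$, where $N=2D$. Suppose the algorithm uses $s\le N$ bits. Put $T=N^2$ and $\ell=s+3\ln N$.

\emph{Step 1: the stream.} Let $G_1,\dots,G_{T+1}$ be independent standard Gaussian vectors in $\R^N$, independent of $(\pi,z)$. Let $G$ be their sum. The stream consists of the blocks
\[
G_1,\ \dots,\ G_{T+1},\ N^{-2}z-G .
\]
Each block is multiplied by $(T+2)N^2n^{k/2}$, rounded entrywise to a pair of integer tensors, and presented entry by entry. Up to a known scale, the final tensors are within distance $1$ of $\X$ and $\Y$. Since $N\le2n^k$, the length is $n^{O(k)}$, and so are the magnitudes with probability $1-o(1)$. We let the algorithm ignore larger updates. Fix its random bits so that the advantage is at least $1/3-o(1)$.

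Condition on the memory states after each of the first $T+1$ blocks. This event has the form $\{G_i\in\Omega_i\text{ for all }i\}$, where $\Omega_i$ is the set of blocks leading from one given state to the next. So the $G_i$ remain independent of each other and of $(\pi,z)$. The probability that some $\Omega_i$ has Gaussian measure below $e^{-\ell}$ is at most $(T+1)2^se^{-\ell}=o(1)$. Fix states for which this does not happen. Each $G_i$ then has density at most $e^\ell$ relative to the standard Gaussian. All bounds below are uniform over such states.

\emph{Step 2: the large Fourier coefficients lie near a small subspace.} This step is a Gaussian form of the lemma of \citet{chang}. Let $\phi_i$ be the characteristic function of $G_i$, and let
\[
\Lambda=\Big\{\xi\in\R^N:\ \frac1T\sum_{i=1}^T|\phi_i(\xi)|\ge\frac12\Big\}.
\]
Choose $\xi_1,\dots,\xi_m\in\Lambda$ greedily, each at distance more than $N$ from the span of the earlier ones, until this is no longer possible. Let $E$ be their span. Then $m\le N$, and every point of $\Lambda$ is within distance $N$ of $E$.

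Fix $i\le T$, and choose phases $\theta_j$ with $\E\cos(\ip{\xi_j}{G_i}-\theta_j)=|\phi_i(\xi_j)|$. Consider the positive function
\[
F(x)=\prod_{j=1}^m\Big(1+\tfrac14\cos(\ip{\xi_j}x-\theta_j)\Big).
\]
Every nontrivial combination of the $\xi_j$ with coefficients in $\{0,\pm1\}$ has norm more than $N$. Expanding $F$ into exponentials shows that its standard Gaussian mean is at most $1+(5/4)^Ne^{-N^2/2}\le2$. Hence $\E F(G_i)\le2e^\ell$. By Jensen's inequality and $\ln(1+u)\ge u-u^2$ for $|u|\le1/4$,
\[
\sum_{j=1}^m\Big(\frac{|\phi_i(\xi_j)|}4-\frac1{16}\Big)\le\E\ln F(G_i)\le\ell+1 .
\]
Averaging over $i\le T$ gives $m\le16(\ell+1)$.

\emph{Step 3: small shifts orthogonal to $E$ are invisible.} Let $f$ be the density of $G$, and let $w\perp E$ be a unit vector. Fix, once and for all, an even real Schwartz function $\kappa$ on $\R$ whose Fourier transform takes values in $[0,1]$ and equals $1$ on $[-1,1]$. Put
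\[
f_w(x)=\int f(x-yw/N)\,\kappa(y)\,dy .
\]
On $\Lambda$ we have $|\ip\xi w|\le N$, so the Fourier transform of $f-f_w$ vanishes there. Off $\Lambda$, the inequality of arithmetic and geometric means bounds its modulus by $2^{-T}|\phi_{T+1}(\xi)|$. The Lebesgue density of $G_{T+1}$ is at most $e^\ell$, so its $L^2$ norm is at most $e^{\ell/2}$. By Plancherel's theorem, $\|f-f_w\|_{L^2}\le2^{-T}e^{\ell/2}$. The integral of $|f-f_w|$ over the cube $[-N^3,N^3]^N$ is therefore at most
\[
(2N^3)^{N/2}\,2^{-N^2}e^{\ell/2}=o(1).
\]
Next, $\E e^{\|G_i\|^2/4}\le e^\ell2^{N/2}$, so $\E\|G_i\|^2=O(N)$. Thus $\int\|x\|(f+|f_w|)\,dx=O(N^{5/2})$, and the integral of $|f-f_w|$ outside the cube is also $o(1)$. So $\|f-f_w\|_{L^1}=o(1)$, uniformly in $w$. Shifting $f_w$ by $aw$ amounts to shifting $\kappa$ by $Na$. Therefore
\begin{equation}\label{eq:shift}
\|f-f(\cdot-aw)\|_{L^1}\le N|a|\,\|\kappa'\|_{L^1}+o(1).
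\end{equation}

\emph{Step 4: conclusion.} With probability $1-o(1)$, we have $\|z\|\le2\sqrt N$. Then $N^{-2}(z-P_Ez)$ is orthogonal to $E$ and has norm at most $2N^{-3/2}$. By \eqref{eq:shift}, the last block is within total variation distance $o(1)$ of $N^{-2}P_Ez-G$. Given the fixed states, the output depends only on the last block and on $\pi$. It can thus be simulated from $(\pi,P_Ez)$ up to an error $o(1)$. The subspace $E$ depends only on the states. Applying Lemma~\ref{lem:tv} and averaging over the states gives
\[
\frac13-o(1)\le\frac{16(s+3\ln N+1)}{\sqrt D}.
\]
Hence $s=\Omega(\sqrt D)$.
\end{proof}

\end{document}
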